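# Coded Regression with Structured Stragglers: The Factor of Two Is Algorithmically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares gradient computation on a cluster in which only certain listed sets of workers must suffice for decoding. If these sets have size $K$, each worker must store at least a $1/K$ fraction of the data, and polynomially coded regression (PCR) uses at most twice that. We ask when the list allows a saving over PCR. For some lists the factor of two disappears: Kochen–Specker configurations give codes that meet the lower bound, while uncoded storage does not. For others, applied at every level of a tree-shaped cluster, the optimal overhead tends to exactly two as the depth grows. We prove that no algorithm can tell these cases apart, even when every listed set has three elements. Thus the limiting optimal storage cannot be computed to within any factor smaller than two, which is the guarantee PCR already provides. The main tool is a converse valid for linear encodings with any number of batches and for smooth nonlinear computation and decoding.

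## I. Introduction

Distributed gradient descent is slowed by workers that respond late. Gradient coding [2] protects against these stragglers by replicating data. For least squares, Li, Mousavi Kalan, Yu, Soltanolkotabi and Avestimehr [1] showed that it is better to encode the data itself. Their scheme, PCR, stores a $1/p$ fraction of the data at each worker and recovers the gradient from any $2p-1$ responses. They also showed that at least $p$ responses are necessary. PCR became a special case of Lagrange coded computing [3].

PCR protects against every set of stragglers of a given size. A cluster may need less, since workers share machines, racks and switches, and some combinations of failures can be ruled out. For example, CodedReduce [5] imposes a straggler constraint at each node of a tree. It is natural to ask how much storage such knowledge saves. For the linear task $Xw$ it saves nothing, because an MDS code [4] already meets the lower bound. For the gradient $X^\top Xw$, a factor of two is at stake.

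### A. Contributions

We describe a cluster by a *pattern* $\mathcal S$, a list of sufficient sets of children, applied at every node of a tree of depth $t$. The *overhead* $\kappa_t(\mathcal S)\in[1,2]$ is the optimal storage divided by the lower bound. Table I summarizes our results.

| Pattern | Overhead of PCR as $t\to\infty$ | Optimal overhead as $t\to\infty$ |
|---|---|---|
| 18 indices, 9 listed sets (Section III-A) | 2 | 1 (uncoded storage: unbounded) |
| Edges of a bipartite graph | 2 | 1 |
| Edges of any other graph | 2 | 2 |
| Triples constructed in Section V | 2 | 1 or 2, and undecidable which |

*Table I. Storage overhead under structured stragglers.*

Undecidability is known for several related problems. These include representing a hypergraph by projections (Fritz [12], building on Slofstra; see also [11]), exact and approximate representability of matroids [8], [9], network coding [10], and Gaussian network capacity [13]. Our reduction borrows the Dowling-geometry encoding of [8] and the use of solvable groups in [9], [11].

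Such reductions turn a word problem into a question about exact or nearly exact linear algebra. Here they would at best separate overhead $1$ from overhead slightly above $1$. Our main new ingredient, Theorem 2, amplifies any such algebraic obstruction to the largest possible overhead, $2$. To our knowledge, neither this converse nor the resulting tight limit on computability has appeared before.

## II. Problem setting and main results

### A. Distributed gradient descent on a structured cluster

The data matrix $X=[X_0\cdots X_{b-1}]^\top\in\mathbb R^{m\times d}$ is split into $b$ batches $X_i\in\mathbb R^{d\times m/b}$. In each iteration the master broadcasts $w$ and must recover
$$X^\top Xw=\sum_i X_iX_i^\top w .$$

A **pattern** is a nonempty family $\mathcal S$ of $k$-element subsets of $[n]$ that cover $[n]$, with $k\ge2$. The workers are the leaves of the complete $n$-ary tree of depth $t$, and $vj$ denotes the $j$th child of node $v$.

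Let each internal node $v$ pick a set $S_v\in\mathcal S$. The root is *active*, and $vj$ is active if $v$ is active and $j\in S_v$. The active leaves form a **recovery set**, of size $K=k^t$. The master must be able to decode from every recovery set. The setting of [1] is $t=1$ with all $k$-sets listed.

### B. Coded computation schemes and their overhead

As in [1], a scheme has three parts.

- **Encoding functions.** Worker $a$ stores $r$ coded batches $\tilde X_{a,l}=\sum_i A_a(l,i)X_i$, where $A_a\in\mathbb R^{r\times b}$. We allow any $b$.
- **Computation functions.** Each worker sends a function of its stored data and $w$.
- **Decoding functions.** For each recovery set, the master applies a function to the received messages and $w$.

**Definition 1.** An encoding $(A_a)$ is *feasible* if there is a constant $\ell$ with the following property. For every $d$ and every multiple $m$ of $b$, some twice continuously differentiable computation and decoding functions recover $X^\top Xw$ from every recovery set, using messages of length at most $\ell d$. The *overhead* of the encoding is $Kr/b$, and $\kappa_t(\mathcal S)$ is the infimum of the overhead over feasible encodings.

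The length bound prevents workers from uploading their data. Smoothness prevents them from packing it into one real number.

We have $1\le\kappa_t\le2$. The lower bound follows by taking ranks in Lemma 1 below. The upper bound is PCR with $r=1$ and $b=\lceil K/2\rceil$.

Also $\kappa_t\le\kappa_{t+1}$: in a scheme of depth $t+1$, fix the picks at depth $t$ and merge each picked set of $k$ leaves into one worker. Hence $\kappa_\infty=\lim_t\kappa_t$ exists. We study two questions.

> - For which patterns can the factor of two be avoided?
> - Can the optimal overhead be characterized more tightly than PCR characterizes it?

### C. Main results

Kharlampovich [14] constructed a finitely presented solvable group $G$ for which no algorithm decides whether a given word in the generators equals $1$. We fix such a group.

**Theorem 1.** *There is an algorithm that maps each word $\xi$ in the generators of $G$ to a pattern $\mathcal S_\xi$ with $k=3$ such that:*

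1. *if $\xi\ne1$ in $G$, then $\kappa_t(\mathcal S_\xi)=1$ for every $t$;*
2. *if $\xi=1$ in $G$, then $\kappa_1(\mathcal S_\xi)>1$ and $\kappa_\infty(\mathcal S_\xi)=2$.*

*Consequently, for every $c<2$, no algorithm maps each pattern to a rational number in $[\kappa_\infty,c\,\kappa_\infty]$. Moreover, no algorithm decides whether $\kappa_1=1$.*

The constant answer $2$, supplied by PCR, achieves $c=2$. The converse behind Theorem 1 uses the following quantity.

**Definition 2.** The *defect* $\delta(\mathcal S)$ is the infimum of all $\delta$ for which there are $D\ge1$ and real $D\times D$ matrices $Q_1,\dots,Q_n$ with
$$\operatorname{rank}\Big(I-\sum_{j\in S}Q_j\Big)\le\delta D,\qquad \operatorname{rank}(Q_iQ_j)\le\delta D$$
for all $S\in\mathcal S$ and all distinct $i,j\in S$.

**Theorem 2.** *If $\delta=\delta(\mathcal S)>0$, then*
$$\kappa_1\ge1+\frac{\delta}{(k+2)|\mathcal S|},\qquad \kappa_t\ge 2-\frac{2+2(k+2)^2|\mathcal S|/\delta}{\lfloor t^{1/4}\rfloor}.$$

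We give the coding scheme in Section III, prove Theorem 2 in Section IV, and prove Theorem 1 in Section V.

*Remark 1 (Triples are the smallest hard case).* For $k=2$ the pattern is a graph. If it is bipartite, storing one half of the data on each side gives $\kappa_t=1$ by Proposition 1. Otherwise, the relations $Q_i+Q_j=1$ around an odd cycle force $Q_i=Q_j=\frac12$, which is incompatible with $Q_iQ_j=0$. Lemma 3 and Theorem 2 then give $\kappa_\infty=2$.

*Remark 2 (Scope).* The full gap between $1$ and $2$ concerns the limit in $t$. At depth one we prove only that $\kappa_1=1$ is undecidable. In case 1 of Theorem 1, overhead $1$ is an infimum, approached as the number of batches grows.

## III. Coding with orthogonal frames

### A. Illustrative example

The following nine orthogonal bases of $\mathbb R^4$ are due to Cabello, Estebaranz and García-Alcaine [7]. Each column is a basis, and $\bar1=-1$.

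$$\begin{array}{ccccccccc}
0001&0001&1\bar11\bar1&1\bar11\bar1&0010&1\bar1\bar11&11\bar11&11\bar11&111\bar1\\
0010&0100&1\bar1\bar11&1111&0100&1111&111\bar1&\bar1111&\bar1111\\
1100&1010&1100&10\bar10&1001&100\bar1&1\bar100&1010&1001\\
1\bar100&10\bar10&0011&010\bar1&100\bar1&01\bar10&0011&010\bar1&01\bar10
\end{array}$$

There are 18 distinct vectors, each appearing twice. Take one worker per vector, and list the nine bases as the pattern.

Split the data into four batches. The worker with vector $v$ stores $\tilde X_v=\sum_i v_iX_i/\|v\|$ and returns $\tilde X_v\tilde X_v^\top w$. Over any basis, $\sum vv^\top/\|v\|^2=I$, so the four responses add up to the gradient. Each worker stores a quarter of the data, whereas PCR with four responses stores half.

Uncoded storage cannot match this. Each batch must be held by a set of workers meeting all nine bases, which takes at least five workers. By induction it takes at least $5^t$ workers at depth $t$. Uncoded storage therefore has overhead at least $(4\cdot5/18)^t=(10/9)^t$. The next proposition shows that coded storage keeps overhead $1$ at every depth.

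### B. Description of the scheme and its overhead

**Proposition 1.** *Let $\Pi_1,\dots,\Pi_n$ be symmetric $b\times b$ matrices of rank at most $r$. Suppose that $E_S=I-\sum_{j\in S}\Pi_j$ has rank at most $\varepsilon$ for every $S\in\mathcal S$. Then*
$$\kappa_t(\mathcal S)\le\big(k(r+|\mathcal S|\varepsilon)/b\big)^t .$$

*Proof.* Let $B$ be the $|\mathcal S|\times n$ incidence matrix of the pattern, and $B^+$ its pseudoinverse. Since $E_S=\sum_{j\in S}(I/k-\Pi_j)$, each matrix entry of the family $(E_S)_S$ gives a vector in the column space of $B$. Hence the symmetric matrices
$$M_j=\Pi_j+\sum_S B^+(j,S)E_S$$
satisfy $\sum_{j\in S}M_j=I$ for all $S$. They have rank at most $r+|\mathcal S|\varepsilon$.

Use $b^t$ batches, and give leaf $a=(j_1,\dots,j_t)$ the matrix $M_a=M_{j_1}\otimes\dots\otimes M_{j_t}$. By induction on $t$, these matrices sum to $I$ over every recovery set.

Factor $M_a=A_a^\top C_aA_a$, where $C_a$ is diagonal and $A_a$ has $\operatorname{rank}M_a$ rows. Pad with zero rows to equalize the storage. Worker $a$ returns
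$$\sum_l C_a(l,l)\,\tilde X_{a,l}\tilde X_{a,l}^\top w=\sum_{i,i'}M_a(i,i')X_iX_{i'}^\top w .$$
The responses of a recovery set add up to $X^\top Xw$. ∎

### C. Complexity

Each worker makes two passes over its stored data and sends one vector of length $d$, as in PCR. The master only adds the responses, and the additions can be done along the tree.

## IV. Lower bound on the minimum overhead

### A. Two algebraic lemmas

The first lemma removes nonlinear computation and decoding by differentiation, in the manner of Abelson [15].

**Lemma 1.** *If $(A_a)$ is feasible, then for every recovery set $\mathcal N$ there are symmetric matrices $C_a$, depending on $\mathcal N$, with*
$$I_b=\sum_{a\in\mathcal N}A_a^\top C_aA_a.\tag{1}$$

*Proof.* Suppose not. By linear duality there is a symmetric $\Lambda$ with $\operatorname{tr}\Lambda=1$ and $A_a\Lambda A_a^\top=0$ for all $a\in\mathcal N$. Write $\Lambda=\sum_{i=1}^b\lambda_i\nu_i\nu_i^\top$ with orthonormal $\nu_i$.

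Take $d=1$, $w=1$, and batch size $\beta>bK\ell$. The batches are the rows of a matrix $Y\in\mathbb R^{b\times\beta}$. Worker $a$ stores $A_aY$, and the master computes $\|Y\|_F^2$.

For $z\in\mathbb R^\beta$ define
$$\mathcal D_zf=\sum_i\lambda_i\,\frac{d^2}{d\tau^2}f(\tau\nu_iz^\top)\Big|_{\tau=0}.$$
Then $\mathcal D_z\|Y\|_F^2=2\|z\|^2$. If $f$ is a function of $A_aY$, then $\mathcal D_zf$ is a linear function of $(A_a\Lambda A_a^\top)\otimes zz^\top=0$. So $\mathcal D_z$ annihilates every received coordinate.

Choose $z\ne0$ so that every received coordinate also has zero first derivative at $0$ in each direction $\nu_iz^\top$. This imposes at most $bK\ell<\beta$ linear conditions. By the chain rule, $\mathcal D_z$ annihilates the decoded output, a contradiction. ∎

The second lemma is a robust form of Cochran's theorem [16], for several decompositions at once.

**Lemma 2.** *Let $\omega$ be a symmetric or skew-symmetric bilinear form of rank $\rho$ on a finite-dimensional space $Z$. Let $O_1,\dots,O_n$ be linear maps defined on $Z$. Suppose that for each $S\in\mathcal S$ there are bilinear forms $\omega_j^S$ with*
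$$\omega(x,x')=\sum_{j\in S}\omega_j^S(O_jx,O_jx').$$
*Put $O_S=(O_j)_{j\in S}$ and $\Delta^S=\sum_{j\in S}\operatorname{rank}O_j-\operatorname{rank}O_S$. Then*
$$\delta(\mathcal S)\,\rho\le(k+2)\sum_S\Delta^S .$$

*Proof.* Assume $\rho>0$ and put $\Delta=\sum_S\Delta^S$. Regard $\omega_j^S$ as a form on $H_j=O_jZ$. The subspace $O_SZ$ has codimension $\Delta^S$ in $\bigoplus_{j\in S}H_j$. Restricting a form to such a subspace lowers its rank by at most $2\Delta^S$, so
$$\sum_{j\in S}\operatorname{rank}\omega_j^S\le\rho+2\Delta.\tag{2}$$

Let $H_j^S=\{O_jx: O_ix=0\text{ for all }i\in S\setminus\{j\}\}$. This subspace has codimension at most $\Delta^S$ in $H_j$. Suppose $j\in S\cap S'$, and let $x,x'$ represent elements of $H_j^S$ and $H_j^{S'}$ as in this definition. Then
$$\omega_j^S(O_jx,O_jx')=\omega(x,x')=\omega_j^{S'}(O_jx,O_jx').$$
So $\omega_j^S-\omega_j^{S'}$ vanishes on $H_j^S\times H_j^{S'}$, and
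$$\operatorname{rank}(\omega_j^S-\omega_j^{S'})\le\Delta.\tag{3}$$

Restrict to a complement of the radical of $\omega$. There, let $\Omega$ and $\Omega_j^S$ be the matrices of $\omega$ and $\omega_j^S(O_j\cdot,O_j\cdot)$. Put $Q_j^S=\Omega^{-1}\Omega_j^S$, so that $\sum_{j\in S}Q_j^S=I_\rho$.

Fix $S$ and take rank factorizations $Q_j^S=U_jV_j$. Let $U$ concatenate the $U_j$, and let $V$ stack the $V_j$. Then $UV=I_\rho$, so $VU$ is an idempotent of rank $\rho$. By (2), $I-VU$ has rank at most $2\Delta$. Its off-diagonal blocks are $-V_iU_j$, so $\operatorname{rank}(Q_i^SQ_j^S)\le2\Delta$ for $i\ne j$.

Finally, for each $j$ fix a listed set $S(j)\ni j$ and put $Q_j=Q_j^{S(j)}$. By (3), the two ranks in Definition 2 are at most $k\Delta$ and $4\Delta$. Both are at most $(k+2)\Delta$. ∎

For $t=1$, apply Lemma 2 to the inner product on $\mathbb R^b$ with $O_j=A_j$. By (1), $\Delta^S\le kr-b$. This proves the first inequality of Theorem 2.

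### B. Proof of the second inequality

Fix a feasible encoding with overhead $\kappa=Kr/b\le2$. We will attach a bilinear form to each active node. If $\kappa<2$, these forms have large total rank at every depth. At some depth, however, the children of a typical node hold nearly independent data. Lemma 2 shows that both can happen only if the defect is small.

**A random experiment.** Let $q=\lfloor t^{1/4}\rfloor$, and call the depths $q^3,2q^3,\dots,q^4$ *marked*. Every internal node picks $S_v$ uniformly and independently.

Independently, each node at a marked depth is *pinned* with a probability $\zeta\le q^{-2}$ chosen in Step 3. A leaf is *frozen* if it or one of its ancestors is pinned. Random pinning is a standard way to remove correlations; see [17].

Fix real numbers $c_a$, one per leaf, that are algebraically independent over the field generated by the entries of the encoding matrices. For $x=(x_0,x_1)\in\mathbb R^b\times\mathbb R^b$ define
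$$O_ax=(A_ax_0,A_ax_1),\qquad T_ax=\begin{cases}O_ax&\text{if $a$ is frozen,}\\ A_a(x_1-c_ax_0)&\text{otherwise.}\end{cases}$$

For any node $v$, let $L(v)$ be the set of leaves reached from $v$ by following the picks, and put $O_v=(O_a)_{a\in L(v)}$. Let $T$ stack the maps $T_a$ of all active leaves, and put $W=\ker T$. For an active node $v$ put
$$Z_v=\{x:\ T_ax=0\text{ for all active leaves }a\notin L(v)\}\supseteq W .$$

Consider the skew-symmetric form $\omega(x,x')=x_0^\top x_1'-x_1^\top x_0'$. By (1), it is the sum over active leaves of
$$\omega_a(x,x')=(A_ax_0)^\top C_aA_ax_1'-(A_ax_1)^\top C_aA_ax_0'.$$
The term $\omega_a$ depends only on $O_ax$ and $O_ax'$, and it vanishes when $T_ax=T_ax'=0$. Therefore
$$\omega=0\ \text{ on }W,\qquad \omega=\sum_{a\in L(v)}\omega_a\ \text{ on }Z_v.\tag{4}$$

Let $\rho(v)$ be the rank of $\omega$ on $Z_v$. Below, $\sum_{|v|=h}$ ranges over the active nodes at depth $h$.

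**Step 1: the ranks are large.** We claim that at every depth $h$,
$$\sum_{|v|=h}\rho(v)\ge\dim W.\tag{5}$$

Adding $\tau$ to every $c_a$ with $a\in L(v)$ changes $T$ to $T+\tau T_v'$. Here $T_v'x$ has component $-A_ax_0$ at each unfrozen $a\in L(v)$, and is zero elsewhere. By algebraic independence, $\operatorname{rank}(T+\tau T_v')\le\operatorname{rank}T$ for all $\tau$. Hence $T_v'$ maps $\ker T$ into the image of $T$, since otherwise the rank would increase for small $\tau\neq0$.

So for $x\in W$ we can choose $x^v$ with $Tx^v=-T_v'x$, and then $x^v\in Z_v$. The vectors $\sum_{|v|=h}x^v$ and $(0,x_0)$ have the same image under $T$. Indeed, both images are $A_ax_0$ at unfrozen leaves and zero at frozen leaves. The difference of the two vectors thus lies in $W$, and (4) gives
$$\|x_0\|^2=\omega\big(x,(0,x_0)\big)=\sum_{|v|=h}\omega(x,x^v).$$

Suppose $x\in W$ lies in the radical of $\omega|_{Z_v}$ for every such $v$. Then $x_0=0$. It follows that $A_ax_1=0$ at all active leaves, so $x_1=0$ by (1). Each radical has codimension $\rho(v)$ in $Z_v$, which proves (5).

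An active leaf imposes at most $r$ conditions on $W$, or $2r$ if it is frozen. It is frozen with probability at most $q\zeta\le1/q$. Hence
$$\mathbb E\sum_{|v|=h}\rho(v)\ge(2-\kappa-2/q)\,b.\tag{6}$$

**Step 2: bounding the dependence among children.** For an active node $v$ define
$$y(v)=\dim Z_v-\dim W,\qquad y'(v)=\dim O_vW,\qquad z(v)=\dim O_vZ_v .$$
Since $Z_v\cap\ker O_v\subseteq W$, we have $z(v)=y(v)+y'(v)$.

Let $\mathcal U$ be the set of active descendants of $v$ at some depth. The spaces $Z_u/W$, $u\in\mathcal U$, are linearly independent in $Z_v/W$, because $T$ embeds them in disjoint blocks of coordinates. Thus $y(v)\ge\sum_{\mathcal U}y(u)$. Also $y'(v)\le\sum_{\mathcal U}y'(u)$, since $O_v=(O_u)_{u\in\mathcal U}$.

Consequently $Y_h=\sum_{|v|=h}y(v)$ is nonincreasing in $h$, and $Y_h'=\sum_{|v|=h}y'(v)$ is nondecreasing. Both lie in $[0,2b]$, because $Y_0\le2b$ and $Y_t'\le Kr$.

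For distinct active nodes $u,u'$ at the same depth, and for an active internal node $v$, put
$$\iota(u,u')=\dim O_{u'}Z_u-\dim O_{u'}W,\qquad \Delta(v)=\sum_{j\in S_v}\dim O_{vj}Z_v-z(v).$$
Let $\mathcal U_j$ be the part of $\mathcal U$ in the subtree of $vj$. We claim that
$$\Delta(v)\le(k-1)\Big[y(v)-\sum_{\mathcal U}y(u)\Big]+\Big[\sum_{\mathcal U}y'(u)-y'(v)\Big]+\sum_{j\in S_v}\ \sum_{\substack{u\in\mathcal U\setminus\mathcal U_j\\u'\in\mathcal U_j}}\iota(u,u').\tag{7}$$

To see this, let $e$ be the first bracket. It is the codimension of $\sum_{\mathcal U}Z_u$ in $Z_v$. Fix $j$, and work modulo $\bigoplus_{u'\in\mathcal U_j}O_{u'}W$. This space contains $O_{vj}W$ and has dimension $\sum_{\mathcal U_j}y'(u')$.

Modulo this space, $O_{vj}Z_u$ has dimension at most $y(u)$ if $u\in\mathcal U_j$. It has dimension at most $\sum_{u'\in\mathcal U_j}\iota(u,u')$ otherwise. Therefore
$$\dim O_{vj}Z_v\le e+\sum_{u\in\mathcal U_j}\big(y(u)+y'(u)\big)+\sum_{u\in\mathcal U\setminus\mathcal U_j,\ u'\in\mathcal U_j}\iota(u,u').$$
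Summing over $j$ and subtracting $y(v)+y'(v)$ gives (7).

Apply (7) to every active $v$ at each depth $h<q^4$, with $\mathcal U$ at the first marked depth greater than $h$. Between consecutive marked depths there are $q^3$ values of $h$. By monotonicity of $Y$ and $Y'$ and telescoping, each bracket contributes at most $2bq^3$ in total. Each ordered pair $(u,u')$ occurs at most once, at its lowest common ancestor. Hence
$$\sum_{h<q^4}\sum_{|v|=h}\Delta(v)\le2kbq^3+\iota_{\rm tot},\tag{8}$$
where $\iota_{\rm tot}$ sums $\iota(u,u')$ over ordered pairs of distinct active nodes at a common marked depth.

**Step 3: choosing the pinning probability.** Let $g(\zeta)$ be the expected sum of $z(u)$ over active nodes at marked depths. It is a polynomial in $\zeta$ with values in $[0,4qb]$ on $[0,1]$.

Pinning a node can only shrink $Z_u$, so it cannot increase $z(u)$. Pinning an active node $u'\ne u$ at the depth of $u$ replaces $Z_u$ by $Z_u\cap\ker O_{u'}$. This lowers $z(u)$ by
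$$\dim O_uZ_u+\dim O_{u'}Z_u-\dim(O_u,O_{u'})Z_u=\dim O_{u'}Z_u-\dim O_{u'}(Z_u\cap\ker O_u).$$
The right side is at least $\iota(u,u')$, since $Z_u\cap\ker O_u\subseteq W$. If $u'$ is already pinned, then $\iota(u,u')=0$.

The derivative $g'(\zeta)$ is the sum, over nodes at marked depths, of the expected change caused by switching that node from unpinned to pinned. Thus $-g'(\zeta)\ge\mathbb E\,\iota_{\rm tot}$. By the mean value theorem, some $\zeta\in(0,q^{-2})$ has $\mathbb E\,\iota_{\rm tot}\le4bq^3$.

With this $\zeta$, inequality (8) gives a depth $h<q^4$ such that
$$\mathbb E\sum_{|v|=h}\Delta(v)\le(2k+4)\,b/q.\tag{9}$$

**Step 4: conclusion.** Fix a node $v$ at this depth. Condition on all pins and all picks except $S_v$. This determines whether $v$ is active and, if it is, determines $Z_v$ and all the maps $O_{v1},\dots,O_{vn}$.

Every choice of $S_v$ gives a recovery set. So by (4), Lemma 2 applies to $\omega$ on $Z_v$. Since $S_v$ is uniform,
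$$\delta\,\rho(v)\le(k+2)\,|\mathcal S|\;\mathbb E_{S_v}\Delta(v).$$
Sum over active $v$, take expectations, and use (6) and (9). We obtain
$$\delta\,(2-\kappa-2/q)\le2(k+2)^2|\mathcal S|/q .$$
This proves Theorem 2. ∎

## V. Encoding the word problem

### A. Models and separation gadgets

A *model* of a pattern is a real vector space, of any dimension, with linear operators $Q_j$ satisfying
$$\sum_{j\in S}Q_j=1,\qquad Q_iQ_j=0\quad(i\ne j\text{ in }S)$$
for every listed set $S$. The $Q_j$ are then idempotent. We write $P_j$ for the range of $Q_j$, and say that $j$ *fixes* or *kills* a vector when $Q_j$ does. The dual space, with the transposed operators, is again a model.

**Lemma 3.** *If a pattern has no nonzero model, then its defect is positive.*

*Proof.* The real algebra presented by the relations above must be zero, since it acts on itself as a model. So the free algebra contains an identity $1=\sum_{l=1}^Nf_lR_lg_l$, in which each $R_l$ has the form $1-\sum_{j\in S}Q_j$ or $Q_iQ_j$. Substituting the matrices of Definition 2 and taking ranks gives $D\le N\delta D$. ∎

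The next lemma is a linear-algebra version of the "true implies false" gadgets in proofs of the Kochen–Specker theorem [6], [18]. A *frame* is a triple of mutually orthogonal lines in $\mathbb R^3$.

**Lemma 4.** *Let $a,a'$ be distinct lines in $\mathbb R^3$. There is a finite pattern of triples, with two distinguished indices $\alpha,\alpha'$, such that:*

- *lines can be assigned to the indices so that $\alpha\mapsto a$, $\alpha'\mapsto a'$, and every listed set is a frame;*
- *in every model, $P_\alpha\cap P_{\alpha'}=0$.*

*Proof.* We add indices step by step, keeping a pair that fixes every $x\in P_\alpha\cap P_{\alpha'}$. Write the cosine of the angle between the lines of the current pair as $1-2/\lambda$, with $\lambda\ge2$. If $\lambda=2$, complete the pair to a listed frame. This forces $x=0$, and we stop.

Otherwise, choose coordinates in which the two lines are spanned by $a_\pm=(\sqrt{\lambda-1},\pm1,0)$. Consider the two vectors $z=(z_1,z_2,\pm1)$, where $z_1,z_2\ge0$ and
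$$z_2^2=\max(0,3-\lambda)/\lambda,\qquad z_1^2=(\lambda-1)z_2^2+\lambda-2 .$$
For each of them,
$$(z\times a_+)\cdot(z\times a_-)=\|z\|^2\,(a_+\cdot a_-)-(z\cdot a_+)(z\cdot a_-)=-z_1^2+(\lambda-1)z_2^2+\lambda-2=0 .$$
Using new indices, list the frame $\{z,\ z\times a_+,\ z\times a_-\}$. Also complete each pair $\{a_\pm,\ z\times a_\pm\}$ to a listed frame. Both cross products kill $x$, so $z$ fixes $x$.

The two vectors $z$ form the new pair. If $\lambda\ge3$, they are $(\sqrt{\lambda-2},0,\pm1)$ and have parameter $\lambda-1$. If $\lambda<3$, then $z_1^2+z_2^2=1$ and they are orthogonal. So the process terminates. ∎

To *separate* two indices of a pattern means to attach a fresh copy of such a gadget, with $\alpha,\alpha'$ identified with them. We use only two fixed gadgets:

- the first, for the lines spanned by $(1,1,0)$ and $(1,0,0)$;
- the second, for the lines spanned by $(1,1,-2)$ and $(0,0,1)$.

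### B. The pattern $\mathcal S_\xi$

Add letters $s,s'$ to the generators of $G$, and define the words
$$\upsilon=\xi^{-1}s^{-1}\xi s,\qquad \chi=s'\upsilon\,s'^{-1}\upsilon^{-1}.$$
We will require $\chi$ to act nontrivially. Conjugating an element to its negative in this way follows [11].

Let $\Gamma$ be the finite set of symbols consisting of $1$, a special symbol $J$, all letters and their formal inverses, and all nonempty prefixes of $\chi$ and of the relators of $G$. We use the following *product rules* $(h,g,f)$, each read as $hg=f$:

- $(1,g,g)$ and $(g,1,g)$ for all $g\in\Gamma$;
- $(g,g^{-1},1)$ for each letter $g$;
- (prefix, next letter, extended prefix) along each relator and along $\chi$;
- $(R,1,1)$ for each relator $R$, and $(\chi,1,J)$.

The pattern $\mathcal S_\xi$ has four parts.

1. List a set of three indices $\{e_1,e_2,e_3\}$.
2. For $g\in\Gamma$ and $ij\in\{12,23,13\}$, let $l$ be the remaining element of $\{1,2,3\}$. List $\{p_{ij}(g),\bar p_{ij}(g),e_l\}$. Using the first gadget, separate each of $p_{ij}(g),\bar p_{ij}(g)$ from each of $e_i,e_j$.
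3. For each product rule $(h,g,f)$, take new indices $\nu,\mu,\mu',\mu''$ and list
$$\{\nu,p_{12}(g),\mu\},\qquad\{\nu,p_{23}(h),\mu'\},\qquad\{\nu,p_{13}(f),\mu''\}.$$
Using the second gadget, separate $\mu$ from $e_3$.
4. List $\{p_{12}(1),p_{12}(J),e_3\}$.

This pattern is computable from $\xi$.

### C. The case $\xi=1$

Suppose there is a nonzero model. It is the direct sum $P_1\oplus P_2\oplus P_3$ of the ranges of $e_1,e_2,e_3$.

Let $p=p_{ij}(g)$. Then $P_p\subseteq P_i\oplus P_j$, and by separation $P_p$ meets $P_i$ and $P_j$ trivially.

Consider a linear functional vanishing on $P_p+P_i+P_l$. In the dual model it is killed by $p$, $e_i$ and $e_l$. It is therefore fixed by $\bar p_{ij}(g)$ and by $e_j$, so it is zero by separation. Hence $P_p+P_i=P_i\oplus P_j$. The same holds with $i$ and $j$ exchanged. It follows that
$$P_p=\{x-\theta_{ij}(g)x:\ x\in P_i\}$$
for an isomorphism $\theta_{ij}(g):P_i\to P_j$. In particular, $P_1\ne0$.

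Take a product rule $(h,g,f)$ and $x\in P_1$. The index $\nu$ kills each of the vectors
$$x-\theta_{12}(g)x,\qquad \theta_{12}(g)x-\theta_{23}(h)\theta_{12}(g)x,\qquad x-\theta_{13}(f)x .$$
So it kills $x'=\theta_{13}(f)x-\theta_{23}(h)\theta_{12}(g)x\in P_3$. The index $p_{12}(g)$ also kills $x'$, because it is listed with $e_3$. Thus $x'$ is fixed by both $\mu$ and $e_3$, and so $x'=0$. We conclude that
$$\theta_{13}(f)=\theta_{23}(h)\,\theta_{12}(g).\tag{10}$$

Define $\sigma(g)=\theta_{13}(1)^{-1}\theta_{13}(g)\in GL(P_1)$. Applying (10) to the rules $(1,g,g)$ and $(h,1,h)$ gives
$$\sigma(g)=\theta_{12}(1)^{-1}\theta_{12}(g),\qquad \theta_{13}(h)=\theta_{23}(h)\theta_{12}(1).$$
Substituting these into (10) shows that $\sigma(f)=\sigma(h)\sigma(g)$ for every product rule.

Thus $\sigma$ respects the relators of $G$. Since $\xi=1$ in $G$, the words $\xi$, $\upsilon$ and $\chi$ all act as the identity. Hence $\sigma(J)=1$, and $p_{12}(1)$ and $p_{12}(J)$ have the same nonzero range. This contradicts part 4 of the pattern.

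So there is no nonzero model. Lemma 3 and Theorem 2 give $\kappa_1>1$ and $\kappa_\infty=2$.

### D. The case $\xi\ne1$

Fix $\eta>0$. We first construct orthogonal $D\times D$ matrices $R_g$, $g\in\Gamma$, with $R_1=I$, $R_J=-I$, and
$$\operatorname{rank}(R_hR_g-R_f)\le\eta D\quad\text{for every product rule }(h,g,f).\tag{11}$$

Solvable groups are amenable. So $G$ has finite subsets $F$ that each generator maps into $F$, by left multiplication, on all but an arbitrarily small fraction of points. Extend each of these partial maps to a permutation of $F$. Let $\pi$ assign to a word the corresponding product of permutations and their inverses.

For a suitable $F$, the permutation $\pi(R)$ fixes all but an $\eta$ fraction of $F$ for each relator $R$. Since $\xi\ne1$, we can also ensure that $\pi(\xi)$ moves all but an $\eta$ fraction of $F$.

Take $D=|F|\,2^{|F|}$, with basis vectors $(\phi,\epsilon)$ for $\phi\in F$ and $\epsilon:F\to\{\pm1\}$. The generators of $G$ act on $\phi$ through $\pi$. The letter $s$ multiplies $(\phi,\epsilon)$ by $\epsilon(\phi)$. Then $\upsilon$ is diagonal, with entries $\epsilon(\phi)\,\epsilon(\pi(\xi)\phi)$.

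For each $\phi$ moved by $\pi(\xi)$, exactly half of these entries equal $-1$. Let $s'$ swap the two halves for each such $\phi$, and fix the remaining basis vectors. Then $\chi$ acts as $-1$ on all but an $\eta$ fraction of the basis. Assigning inverse matrices to inverse letters, and products to prefixes, gives (11).

Next we assign to each index a $D$-dimensional subspace of $(\mathbb R^D)^3=\mathbb R^3\otimes\mathbb R^D$.

- The index $e_i$ receives the $i$th coordinate block.
- The index $p_{ij}(g)$ receives $\{x_j=-R_gx_i,\ x_l=0\}$, and $\bar p_{ij}(g)$ receives $\{x_j=R_gx_i,\ x_l=0\}$.
- For a rule $(h,g,f)$, put $U=\operatorname{diag}(I,R_g,R_hR_g)$. The indices $\nu,\mu,\mu',\mu''$ receive $U(a\otimes\mathbb R^D)$ for $a=(1,1,1)$, $(1,1,-2)$, $(-2,1,1)$, $(1,-2,1)$ respectively.

Every separated pair has the form $U'(a\otimes\mathbb R^D)$, $U'(a'\otimes\mathbb R^D)$, where $U'$ is orthogonal and $a,a'$ are the lines of its gadget. Assign $U'(z\otimes\mathbb R^D)$ to each gadget index whose line is $z$.

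Every listed set is now an orthogonal decomposition of the space, except possibly the sets $\{\nu,p_{13}(f),\mu''\}$. Such a set would be an orthogonal decomposition if $R_f$ were replaced by $R_hR_g$. By (11), this replacement changes the projection onto the subspace of $p_{13}(f)$ by a matrix of rank at most $2\eta D$.

Apply Proposition 1 to the orthogonal projections onto these subspaces, with $b=3D$, $r=D$ and $\varepsilon=2\eta D$. It gives
$$\kappa_t(\mathcal S_\xi)\le\big(1+2|\mathcal S_\xi|\,\eta\big)^t .$$
Letting $\eta\to0$ shows that $\kappa_t(\mathcal S_\xi)=1$ for every $t$.

Finally, an algorithm with output in $[\kappa_\infty,c\,\kappa_\infty]$, where $c<2$, would output less than $2$ on $\mathcal S_\xi$ exactly when $\xi\ne1$. An algorithm deciding whether $\kappa_1=1$ would also decide whether $\xi\ne1$. Either would solve the word problem of $G$. This proves Theorem 1. ∎
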